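# Sharp Step-Size Conditions for Online Algorithmic Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which step-size rules give mistake bounds for online learning with additive updates, and with which constants. For every rule expressed in terms of the margin and the norm of the instance, we obtain a necessary and sufficient condition and the asymptotically exact worst case. For passive-aggressive steps on separable data, we show that the limit of the relaxation parameter is not $2$ but $2/(1-\sin 2\alpha)$, where $\alpha<\pi/4$ is the angular margin. Regression, multiclass problems and cost-sensitive multiclass classification are also treated.

Running title: Sharp Step-Size Conditions.

Key-words: Online learning, passive-aggressive algorithms, Perceptron, mistake bounds, over-relaxation, convex feasibility.

## 1 Introduction

An online learner meets its examples one at a time and must commit to a prediction before it sees each label. Its quality is expressed by bounds that hold for all sequences of examples. Write $M$ for the number of mistakes, $R$ for a bound on the norms of the instances, and $L$ for the cumulative hinge loss of a fixed vector $u$. The Perceptron satisfies

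$$M\le L+R\|u\|\sqrt M. \tag{1.1}$$

The case $L=0$ is due to Block [3] and Novikoff [15]; for the general case see [10, 13]. Crammer et al. [7] analyzed three passive-aggressive algorithms, whose step $\tau_t$ depends on the current hinge loss $\ell_t$ and instance $x^t$; see also [17]. Orabona, Crammer and Cesa-Bianchi [16] later obtained a passive-aggressive bound that is never worse than that of the Perceptron. Censor, Reich and Zaslavski [5] replaced the specific steps of [7] by the conditions

$$\tau_t\|x^t\|^2\le\gamma\ell_t,\qquad\text{and}\qquad \tau_t\ge\kappa\ \text{ whenever }\ \ell_t\ge1. \tag{1.2}$$

Their main result [5, Theorems 2.3 and 2.4] states that if $0<\gamma<2$ and $\tau_t\le c$, then

$$M\le\frac{\|u\|^2+2cL}{\kappa(2-\gamma)}, \tag{1.3}$$

the cap $c$ being unnecessary when $L=0$. These works, like the recent finite convergence results of [2], give sufficient conditions on the steps. Here we ask which conditions are also necessary, and what the best bound under a given condition is.

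We allow an arbitrary constraint relating the step to the current margin $m_t$ and to $\|x^t\|$. For each such constraint, Theorem 2.6 identifies all valid bounds of the form $M\le A\|u\|^2+BL$. For bounded instances, such a bound exists if and only if there are positive constants $D,\kappa,c$ for which the constraint implies

$$\tau_t\|x^t\|^2\le\max\{0,D-2m_t\},\qquad \tau_t\ge\kappa/\ell_t\ \text{ whenever }\ \ell_t\ge1,\qquad\tau_t\le c.$$

For separable data, Theorem 2.5 determines the worst case of every constraint, quadratic or not, up to a fixed dilation of $\|u\|$.

For (1.2) we obtain the optimal replacement of (1.3). When $1\le\gamma\le2$, it implies

$$\kappa M\le cL+\gamma\|u\|^2+\|u\|\sqrt{\gamma cL}, \tag{1.4}$$

so the singularity at $\gamma=2$ disappears. On separable data with $\sin\alpha=1/(R\|u\|)$ and $\alpha<\pi/4$, a finite mistake bound holds exactly when $\gamma<\gamma^*:=2/(1-\sin2\alpha)$. As $\gamma\uparrow\gamma^*$, the logarithm of the worst case has order $(\gamma^*-\gamma)^{-1/2}$ (Theorems 2.10 and 2.11).

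Our upper bounds for $\gamma\le2$, and the sufficiency parts of Theorem 2.6, use the classical device of rescaling $u$; see, e.g., [9, 16]. What is new, to our knowledge, is that this device loses nothing for any step rule, together with the general growth law and the results for $\gamma>2$. The converse argument is related in spirit to losslessness of the S-procedure [12] and to the use of Gram matrices in performance estimation [8].

Passive-aggressive updates are relaxed projections onto half-spaces, as in the method of Agmon [1] and Motzkin and Schoenberg [14], whose parameter lies in $(0,2]$. Goffin [11] found angle-dependent conditions for finite termination within that interval. Parameters above $2$ have been used when they are offset by smaller ones, either alternately [4] or at random [6]. In our setting every parameter may exceed $2$, and a logarithmic spiral takes over the role of Fejér monotonicity.

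The tasks are taken in the order of [5]: binary classification (Section 2), regression (Section 3), multiclass problems (Section 4) and cost-sensitive multiclass classification (Section 5).

## 2 Binary classification

On round $t$ the learner holds a weight vector $w^t\in\mathbb R^n$ and meets an *example* $(x^t,y_t)$ with $x^t\ne0$ and $y_t\in\{+1,-1\}$. For a comparison vector $u$, put

$$z^t:=y_tx^t,\quad m_t:=\langle w^t,z^t\rangle,\quad \ell_t:=\max\{0,1-m_t\},\quad \widehat\ell_t:=\max\{0,1-\langle u,z^t\rangle\}.$$

As in [5], we count the rounds in $E_1:=\{t\le T\mid \ell_t\ge1\}=\{t\le T\mid m_t\le0\}$. We call them *mistakes* and write $M:=\operatorname{card}(E_1)$. We fix $n\ge3$; the upper bounds hold in every dimension.

A *step rule* is any set $S$ of triples $(m,r,\tau)\in\mathbb R\times(0,\infty)\times[0,\infty)$ that contains a triple $(0,r_0,\tau_0)$ with $\tau_0>0$. Without such a triple the following algorithm could not leave the origin.

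**Algorithm 2.1** ***Online Framework with an Arbitrary Step Rule***

**Initialization:** *Fix a step rule $S$ and set $w^1=0$.*

**Iterative step:** *(1) On receiving $x^t$, predict $\operatorname{sign}\langle w^t,x^t\rangle$.*

*(2) Receive $y_t$ and compute $m_t$.*

*(3) Choose $\tau_t$ with $(m_t,\|x^t\|,\tau_t)\in S$.*

*(4) Set $w^{t+1}=w^t+\tau_tz^t$.*

A *run* is a finite sequence of examples and steps that conforms to Algorithm 2.1. Let $M_S(U,L)$ be the supremum of $M$ over all runs for which some $u$ satisfies $\|u\|\le U$ and $\sum_t\widehat\ell_t\le L$. When $S$ is the graph of a function $\tau(m,r)$, this is the worst case of a single deterministic algorithm. For a triple, and for a round, we write

$$h:=2m+\tau r^2,\qquad h_t:=2m_t+\tau_t\|z^t\|^2.$$

**Lemma 2.2** *Let $w^1=0$ and $w^{t+1}=w^t+\tau_tz^t$, with arbitrary vectors $z^t$ and $\tau_t\ge0$. Then*

$$\langle u,w^{T+1}\rangle=\sum_{t=1}^T\tau_t\langle u,z^t\rangle,\qquad\|w^{T+1}\|^2=\sum_{t=1}^T\tau_th_t, \tag{2.1}$$

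*and, for every $a\ge0$,*

$$\sum_{t=1}^T\tau_t\big(2a-h_t-2a\widehat\ell_t\big)\le\sum_{t=1}^T\tau_t\big(2a\langle u,z^t\rangle-h_t\big)\le a^2\|u\|^2. \tag{2.2}$$

**Proof.** The identities (2.1) follow by telescoping. The first inequality in (2.2) holds because $\langle u,z^t\rangle\ge1-\widehat\ell_t$. By (2.1), the middle sum equals $a^2\|u\|^2-\|w^{T+1}-au\|^2$. ■

A *move* is a quadruple $\xi=(m,v,r,\tau)$ with $r>0$ and $\tau\ge0$. Given $u$, the move *can be played* at $w$ if some $z$ satisfies

$$\langle w,z\rangle=m,\qquad\langle u,z\rangle=v,\qquad\|z\|=r.$$

Playing it replaces $w$ by $w+\tau z$. This adds $\tau v$ to $\langle u,w\rangle$ and $\tau h$ to $\|w\|^2$. A *path* is a finite sequence of moves played in succession from $w=0$.

**Lemma 2.3** *Let $\Gamma:=\|u\|^2\|w\|^2-\langle u,w\rangle^2$. A move can be played at $w$ if*

$$\Gamma>0\quad\text{and}\quad\|vw-mu\|^2\le r^2\Gamma. \tag{2.3}$$

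*It can be played at $w=0$ if $u\ne0$, $m=0$ and $|v|\le r\|u\|$.*

**Proof.** Inverting the Gram matrix of $u$ and $w$, we see that the vector in their span with the prescribed inner products has squared norm $\|vw-mu\|^2/\Gamma$. Since $n\ge3$, we may add an orthogonal vector to raise the norm to $r$. For $w=0$, start from $vu/\|u\|^2$ instead. ■

The next lemma is a converse of Lemma 2.2.

**Lemma 2.4** *Let $\Sigma$ be a set of moves, with functions $g:\Sigma\to\mathbb R$ and $k:\Sigma\to[0,\infty)$. Assume that $\Sigma$ contains a move $\xi_0=(0,v_0,r_0,\tau_0)$ with $\tau_0>0$, $g(\xi_0)>0$ and $k(\xi_0)=0$. Let $U,L>0$ and $G\in\mathbb R$. Suppose that, for infinitely many natural numbers $N$, every path in $\Sigma$ with $\|u\|^2=NU^2$ and $\sum k\le NL$ satisfies $\sum g\le NG$. Then there are $\lambda>0$, $\beta\ge0$ and $a\in\mathbb R$ such that*

$$\lambda a^2U^2+\beta L\le G\qquad\text{and}\qquad g\le\beta k+\lambda\tau(2av-h)\ \text{ on }\Sigma. \tag{2.4}$$

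**Proof.** Let $\mathcal C\subset\mathbb R^4$ be the convex cone of finite nonnegative combinations of the vectors $Z(\xi):=(g(\xi),k(\xi),\tau v,\tau h)$, $\xi\in\Sigma$. Consider the open convex sets

$$\mathcal D:=\{(p,q)\mid p^2<U^2q\},\qquad\mathcal O:=(G,\infty)\times(-\infty,L)\times\mathcal D.$$

If $\epsilon>0$ and $\epsilon v_0^2<r_0^2U^2$, then the last two coordinates of $\epsilon Z(\xi_0)$ form a point of $\mathcal D$.

We claim that $\mathcal C\cap\mathcal O=\emptyset$. Otherwise, since $\mathcal O$ is open, there are such an $\epsilon$, finitely many moves $\xi_i\in\Sigma$, and natural numbers $j_i,J$ for which

$$P:=\epsilon Z(\xi_0)+\sum_i(j_i/J)Z(\xi_i)\in\mathcal O.$$

Take $\|u\|^2=NU^2$. First play $\xi_0$ exactly $\lfloor\epsilon N\rfloor$ times. Then repeat $\lfloor N/J\rfloor$ times a block consisting of $j_i$ copies of each $\xi_i$. We check that this is a path for all large $N$.

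The first move can be played by Lemma 2.3. After $j\ge1$ copies of $\xi_0$, we have $\Gamma=\|w\|^2(NU^2-jv_0^2/r_0^2)$. Thus (2.3) holds for the next copy as long as $j+1\le\epsilon N$.

During the blocks, the point $N^{-1}(\langle u,w\rangle,\|w\|^2)$ stays within $O(1/N)$ of the segment joining the projections of $\epsilon Z(\xi_0)$ and $P$ onto the last two coordinates. This segment is a compact subset of $\mathcal D$. Hence $\Gamma$ is at least a fixed positive multiple of $N^2$, whereas $\|vw-mu\|^2=O(N)$ for our finitely many moves. So (2.3) holds throughout.

The sum of $Z$ along this path, divided by $N$, tends to $P$. Therefore $\sum k<NL$ and $\sum g>NG$ for all large $N$. This contradicts the hypothesis and proves the claim.

By the separation theorem, some linear functional

$$\Lambda(g,k,p,q)=\eta g-\beta k-2\mu p+\lambda q$$

is nonpositive on $\mathcal C$ and positive on $\mathcal O$. The set $\mathcal O$ is preserved by increasing $g$, decreasing $k$ or increasing $q$, so $\eta,\beta,\lambda\ge0$. The point $\epsilon Z(\xi_0)\in\mathcal C$ differs from a point of $\mathcal O$ only in its first coordinate. Hence $\eta\ne0$, and we normalize $\eta=1$.

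If $\lambda=0$, then $\mu=0$, because $p$ takes all real values on $\mathcal D$. This would give $g(\xi_0)\le0$. So $\lambda>0$, and we put $a:=\mu/\lambda$. The inequalities $\Lambda(Z(\xi))\le0$ are the second assertion of (2.4). The first follows by evaluating $\Lambda$ at the point $(G,L,aU^2,a^2U^2)$ of the closure of $\mathcal O$. ■

We begin with separable data. Fix $U\ge1/r_0$ and define, for $a\ge0$,

$$S(a):=\{(m,r,\tau)\in S\mid rU\ge1,\ |m|\le arU\},\qquad H(a):=\sup\{h\mid(m,r,\tau)\in S(a),\ \tau>0\}.$$

The function $H$ is positive and nondecreasing. Set $a_U:=\inf\{a\ge0\mid H(a)\le a\}$, with $\inf\emptyset:=\infty$. If $a_U$ is finite, monotonicity gives $H(a_U)\le a_U$, and we set

$$\delta_U:=\inf\{\tau(2a_U-h)\mid(m,r,\tau)\in S(a_U),\ m\le0\},\qquad F(U):=\frac{a_U^2U^2}{\delta_U}.$$

We put $F(U):=\infty$ if $a_U=\infty$ or $\delta_U=0$.

**Theorem 2.5** *For every step rule $S$ and every $U\ge1/r_0$,*

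$$M_S(U,0)\le F(U)\le M_S(48U,0). \tag{2.5}$$

**Proof.** For the first inequality we may assume that $F(U)<\infty$. Let $\|u\|\le U$ and $\widehat\ell_t=0$ for all $t$, so that $\|x^t\|U\ge1$. If $w^1,\dots,w^t$ have norm at most $a_UU$, then the first $t$ triples belong to $S(a_U)$. By (2.1),

$$\|w^{t+1}\|^2\le a_U\sum_{s\le t}\tau_s\le a_U\langle u,w^{t+1}\rangle\le a_UU\|w^{t+1}\|.$$

By induction, all the triples of the run belong to $S(a_U)$. Now (2.2) with $a=a_U$ gives $\delta_UM\le a_U^2U^2$.

For the second inequality, take $\|u\|=48U$ and play only moves with $v=1$. Every triple of $S(a)$ can be played at $w\ne0$ provided that

$$0\le\langle u,w\rangle\le24U\|w\|\quad\text{and}\quad\|w\|\ge2aU. \tag{2.6}$$

Indeed, in this case $\Gamma\ge\frac34\|u\|^2\|w\|^2$ and $\|w-mu\|\le(\frac1{48}+\frac12)r\|u\|\|w\|$, so (2.3) holds.

We first increase $\|w\|$ while maintaining

$$\langle u,w\rangle\le15U\|w\|. \tag{2.7}$$

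Play $(0,r_0,\tau_0)$ once, after which (2.7) holds. Whenever $\rho:=\|w\|<3a_UU$, the number $a:=\rho/(3U)$ satisfies $H(a)>a$. Choose a triple in $S(a)$ with $\tau>0$ and $h>a$, and play it until $\|w\|\ge2\rho$.

Consider one of these plays, which raises the norm from $\rho_1\in[\rho,2\rho)$ to $\rho_2$. If $\rho_2\le3\rho$, then

$$\rho_2-\rho_1=\frac{\tau h}{\rho_1+\rho_2}\ge\frac{\tau}{15U}.$$

If $\rho_2>3\rho$, then $\tau/U\le\tau r\le\rho_1+\rho_2\le5(\rho_2-\rho_1)$. In both cases (2.7) is preserved, and so is (2.6). Repeating this doubling, we reach $\|w\|\ge3a_UU$ if $a_U<\infty$, and arbitrarily large norms otherwise.

Let $\rho$ now denote the norm reached, and assume first that $a_U<\infty$. Choose any triple of $S(a_U)$ with $m\le0$. Play it as long as $\|w\|\ge2\rho/3$ and $\langle u,w\rangle\le16U\rho$, which (2.6) permits. If this never stops, then $M_S(48U,0)=\infty$. If it stops after $N$ plays, then $\tau>0$ and

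$$N\tau>U\rho\ge3a_UU^2\qquad\text{or}\qquad-N\tau h>\tfrac59\rho^2\ge5a_U^2U^2.$$

Since $h\le a_U$, we have $2a_U-h\ge\max\{a_U,-h\}$. In either case, $N\tau(2a_U-h)\ge a_U^2U^2$. All $N$ plays are mistakes and the triple was arbitrary, so $M_S(48U,0)\ge F(U)$.

If $a_U=\infty$, the same procedure with $(0,r_0,\tau_0)\in S(0)$ produces more than $U\rho/\tau_0$ mistakes, with $\rho$ arbitrarily large. ■

We turn to exact constants and arbitrary data. Put

$$c_S:=\sup\{\tau\mid(m,r,\tau)\in S\},\qquad\delta(a):=\inf\{\tau(2a-h)\mid(m,r,\tau)\in S,\ m\le0\}.$$

Call $a>0$ *admissible* if $\tau(2a-h)\ge0$ on $S$ and $\delta(a)>0$. With the convention $\infty\cdot0:=0$, define

$$\Phi_S(U,L):=\inf_{a\text{ admissible}}\frac{a^2U^2+2ac_SL}{\delta(a)}.$$

**Theorem 2.6** *Let $S$ be any step rule and let $A,B\in[0,\infty)$.*

*(i) For all $U>0$ and $L\ge0$,*

$$M_S(U,L)\le\Phi_S(U,L)=\lim_{N\to\infty}N^{-1}M_S(\sqrt N\,U,NL). \tag{2.8}$$

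*(ii) The bound $M\le A\|u\|^2$ holds for all runs and all $u$ with $\sum_t\widehat\ell_t=0$ if and only if some admissible $a$ satisfies $a^2\le A\delta(a)$.*

*(iii) The bound $M\le A\|u\|^2+B\sum_t\widehat\ell_t$ holds for all runs and all $u$ if and only if some admissible $a$ satisfies $a^2\le A\delta(a)$ and $2ac_S\le B\delta(a)$.*

**Proof.** For admissible $a$, inequality (2.2) gives

$$\delta(a)M\le a^2\|u\|^2+2ac_S\sum_t\widehat\ell_t.$$

This proves the inequality in (2.8) and sufficiency in (ii) and (iii). Since $\Phi_S(\sqrt NU,NL)=N\Phi_S(U,L)$, it also shows that the upper limit in (2.8) is at most $\Phi_S(U,L)$.

Let $\Sigma$ consist of the moves with $(m,r,\tau)\in S$ and $v\le1$, and let $\Sigma_1$ consist of those with $v=1$. Paths in $\Sigma$ are runs with labels $+1$ and $\widehat\ell_t=1-v$. Let $\chi$ be the indicator of $m\le0$, and take $\xi_0=(0,1,r_0,\tau_0)$. Consider, with $\lambda>0$, the inequality

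$$\chi\le\beta(1-v)+\lambda\tau(2av-h). \tag{2.9}$$

If it holds on $\Sigma_1$, then $a>0$, as $\xi_0$ shows, and $a$ is admissible with $\delta(a)\ge1/\lambda$. If it holds on $\Sigma$, then letting $v\to-\infty$ also gives $2\lambda ac_S\le\beta$.

Suppose that the lower limit in (2.8) is smaller than a finite number $G$. If $L>0$, apply Lemma 2.4 to $\Sigma$ with $g=\chi$ and $k=1-v$. We obtain (2.9) on $\Sigma$, and hence

$$\Phi_S(U,L)\le\lambda a^2U^2+\beta L\le G.$$

If $L=0$, apply the lemma to $\Sigma_1$ with $g=\chi$, $k=0$ and $1$ in place of $L$. This gives $\Phi_S(U,0)\le\lambda a^2U^2\le G$ and proves (i). The last application, with $U=1$ and $G=A$, also proves necessity in (ii).

For (iii), apply the lemma to $\Sigma$ with $g=\chi-B(1-v)$, $k=0$, $U=L=1$ and $G=A$. We obtain $\lambda a^2\le A$ and (2.9) with $B$ in place of $\beta$, as required. ■

**Corollary 2.7** *Assume that $r\le R$ on $S$. A bound of the form in Theorem 2.6(ii) exists if and only if there are $D,\kappa>0$ such that, on $S$,*

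$$\tau>0\ \Rightarrow\ 2m+\tau r^2\le D,\qquad\text{and}\qquad m\le0\ \Rightarrow\ \tau\ge\frac{\kappa}{1-m}. \tag{2.10}$$

*A bound of the form in Theorem 2.6(iii) exists if and only if, in addition, $c_S<\infty$.*

**Proof.** It suffices to show that (2.10) is equivalent to the existence of an admissible $a$. If $a$ is admissible, the first condition holds with $D=2a$. The second follows from $\delta(a)\le2\max\{a,1\}\,\tau(1-m)$ for $m\le0$.

Conversely, assume (2.10), enlarge $D$ so that $D\ge1$, and take $a=D$. Then $2a-h\ge1$ whenever $\tau>0$. Let $m\le0$. If $\tau r^2\le1-m$, then $2a-h\ge1-m$, so $\tau(2a-h)\ge\kappa$. Otherwise $\tau>R^{-2}$. Hence $\delta(a)\ge\min\{\kappa,R^{-2}\}$. ■

### 2.1 Relaxed passive-aggressive steps

**Theorem 2.8** *Let $0<\gamma\le2$ and $0<\kappa\le c\le\infty$. Let $S$ be the step rule defined by (1.2) and $\tau_t\le c$. Then*

$$M_S(U,L)\le\Phi_S(U,L)=\inf_{a>1}\frac{a^2U^2+2acL}{\kappa(2a-\gamma)}, \tag{2.11}$$

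*and this bound is asymptotically attained in the sense of (2.8). For separable data, the best constant in $M\le A\|u\|^2$ is $1/(\kappa(2-\gamma))$ if $\gamma\le1$, and $\gamma/\kappa$ if $1\le\gamma\le2$. In the latter range, (1.4) holds.*

**Proof.** If $\tau>0$, then $\ell=1-m>0$ and

$$2a-h\ge2(a-1)+(2-\gamma)\ell. \tag{2.12}$$

Thus every $a>1$ is admissible, and $\delta(a)\ge\kappa(2a-\gamma)$ for $a\ge1$. The triple $(0,\sqrt{\gamma/\kappa},\kappa)$ gives equality. Triples with $\tau>0$ and $m$ close to $1$ exclude every $a<1$. This proves (2.11). For $L=0$ the infimum equals the value at $a=\max\{1,\gamma\}$.

For $\gamma\ge1$ and $cL<\infty$, put $s:=\sqrt{cL/\gamma}/U$ and $a:=\gamma(1+s)$. The quotient in (2.11) becomes

$$\frac{\gamma U^2}{\kappa}\cdot\frac{1+2s+3s^2+2s^3}{1+2s}\le\frac{\gamma U^2}{\kappa}(1+s+s^2),$$

which gives (1.4). ■

The value of the quotient in (2.11) at $a=1$ is (1.3). For $\gamma>2$ and uncapped steps, $h$ is unbounded above and no $a$ is admissible. A different argument is therefore needed.

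Fix $\alpha\in(0,\pi/4)$ and $\gamma\ge2$, and put

$$\gamma^*:=\frac2{1-\sin2\alpha},\qquad b:=\frac{1-2/\gamma}{\sin2\alpha}.$$

Then $b<1$ exactly when $\gamma<\gamma^*$. In that case, set

$$\omega:=\sqrt{1-b^2},\qquad K:=e^{\pi b/\omega},$$

and consider, for $0\le s\le\pi/\omega$, the spiral arc

$$X(s):=e^{bs}\Big(\frac b\omega\sin\omega s-\cos\omega s\Big),\qquad Y(s):=\frac{e^{bs}}\omega\sin\omega s.$$

It satisfies

$$X'=Y,\qquad Y'=2bY-X,\qquad(X^2+Y^2)'=4bY^2. \tag{2.13}$$

The arc is the graph of a function $f$ on $[-1,K]$, which is positive in the interior and zero at the endpoints. Since $f''=-(X^2-2bXY+Y^2)/Y^3<0$, the set

$$\Omega:=\{(X,Y)\mid-1\le X\le K,\ 0\le Y\le f(X)\}$$

is convex. Given a unit vector $\hat u$, the *profile* of $e\in\mathbb R^n$ is the pair $\big(\langle\hat u,e\rangle,\ \|e-\langle\hat u,e\rangle\hat u\|\big)$. Let $V(e)$ be the least $\rho\ge0$ for which this profile lies in $\rho\Omega$.

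**Lemma 2.9** *Let $2\le\gamma<\gamma^*$, and let $e,d\in\mathbb R^n$ satisfy*

$$\langle\hat u,d\rangle\ge\|d\|\sin\alpha\qquad\text{and}\qquad\|d\|^2\le-\gamma\langle e,d\rangle. \tag{2.14}$$

*Then $V(e+d)\le V(e)$.*

**Proof.** For $-1\le X_0<X_1\le K$, write

$$\Delta:=X_1-X_0,\qquad y:=f(X_0)+f(X_1),\qquad I:=\int_{X_0}^{X_1}f.$$

We first show that

$$2\Delta y\le4I,\qquad\text{and}\qquad\Delta^2+y^2\le4I\ \text{ if }\ y\le\Delta. \tag{2.15}$$

The first inequality follows from concavity. For the second, let $\bar s$ be the midpoint of the parameter interval that corresponds to $[X_0,X_1]$. Consider $\Delta,y,I$ for the parameter interval $[\bar s-j,\bar s+j]$ as functions of $j$. With $Y_\pm:=Y(\bar s\pm j)$, equations (2.13) give

$$\Delta'=y,\qquad y'=-\Delta+2b(Y_+-Y_-),\qquad I'=Y_+^2+Y_-^2.$$

Consequently,

$$(4I-\Delta^2-y^2)'=4(1-b)Y_+^2+4(1+b)Y_-^2\ge0.$$

At $j=0$ we have $y>0=\Delta$. If $y\le\Delta$ for the full interval, then $y=\Delta$ at some intermediate value of $j$. There $4I\ge2\Delta y=\Delta^2+y^2$, and monotonicity completes the proof of (2.15).

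Now suppose that $V(e+d)>V(e)$, and rescale $e$ and $d$ so that $V(e+d)=1$. The profile of $e+d$ is then a point $(X_1,f(X_1))$ of the arc. The profile $(X_0,Y_0)$ of $e$ lies in $\Omega$, and $Y_0<f(X_0)$ because $V(e)<1$, $f$ is concave and $f(0)>0$. Since $d\ne0$, (2.14) gives $X_0<X_1$. By (2.13) and (2.14),

$$4bI=X_1^2+f(X_1)^2-X_0^2-f(X_0)^2<\|e+d\|^2-\|e\|^2\le\Big(1-\frac2\gamma\Big)\|d\|^2=b\|d\|^2\sin2\alpha.$$

We reach a contradiction by showing that $\|d\|^2\sin2\alpha\le4I$. The triangle inequality and (2.14) give, respectively,

$$\|d\|^2\le\Delta^2+y^2\qquad\text{and}\qquad\|d\|^2\le\Delta^2/\sin^2\alpha.$$

If $y\le\Delta$, the first estimate and (2.15) suffice. If $\Delta\le y\le\Delta\cot\alpha$, then $y/\Delta+\Delta/y\le\cot\alpha+\tan\alpha=2/\sin2\alpha$, so

$$\|d\|^2\sin2\alpha\le(\Delta^2+y^2)\sin2\alpha\le2\Delta y\le4I.$$

If $y\ge\Delta\cot\alpha$, then $\|d\|^2\sin2\alpha\le2\Delta^2\cot\alpha\le2\Delta y\le4I$. ■

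In the next two theorems, $RU>\sqrt2$ and $\alpha:=\arcsin(1/(RU))$. For the upper bounds, the inequality $RU>\sqrt2$ can always be arranged by enlarging $R$.

**Theorem 2.10** *Let $\|x^t\|\le R$ and $\widehat\ell_t=0$ for all $t$, where $\|u\|=U$. Let the steps satisfy (1.2) with $2\le\gamma<\gamma^*$. Then*

$$\kappa M\le\sum_{t=1}^T\tau_t\le\Big(1+\exp\frac{\pi b}{\sqrt{1-b^2}}\Big)U^2. \tag{2.16}$$

*If, moreover, $\gamma\le2/(1-\sin\alpha)$ and $\kappa\le\gamma/R^2$, then $M\le\gamma U^2/\kappa$.*

**Proof.** Take $\hat u:=u/U$, $e:=w^t-u$ and $d:=\tau_tz^t$. Then $\langle\hat u,d\rangle\ge\tau_t/U\ge\|d\|\sin\alpha$. If $\tau_t>0$, then $\ell_t=1-m_t\le-\langle e,z^t\rangle$, whence $\|d\|^2\le\gamma\tau_t\ell_t\le-\gamma\langle e,d\rangle$. Thus (2.14) holds on every round, and Lemma 2.9 gives

$$V(w^{T+1}-u)\le V(-u)=U.$$

It follows that $\langle\hat u,w^{T+1}-u\rangle\le KU$. Hence $\sum_t\tau_t\le\langle u,w^{T+1}\rangle\le(1+K)U^2$, which is (2.16).

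For the last assertion, put $e^t:=w^t-\frac\gamma2u$ and $W_t:=\|e^t\|-\langle\hat u,e^t\rangle\ge0$, so that $W_1=\gamma U$. Consider a round with $\tau:=\tau_t>0$, and let $r:=\|x^t\|$. Condition (1.2) gives $h_t\le2+(1-2/\gamma)\tau r^2$. Since $\gamma\ge\kappa r^2$,

$$\|e^{t+1}\|^2-\|e^t\|^2\le\tau(h_t-\gamma)\le\Big(1-\frac2\gamma\Big)\tau(\tau r^2-\gamma)\le\Big(1-\frac2\gamma\Big)\tau r^2\max\{0,\tau-\kappa\}.$$

Now $\tau r\le\|e^t\|+\|e^{t+1}\|$ and $(1-2/\gamma)r\le R\sin\alpha=1/U$. Therefore

$$\|e^{t+1}\|-\|e^t\|\le\max\{0,\tau-\kappa\}/U.$$

As $\langle\hat u,e^{t+1}-e^t\rangle\ge\tau/U$, we obtain $W_{t+1}\le W_t-\min\{\tau,\kappa\}/U$. Summation gives $\kappa M\le\gamma U^2$. ■

The threshold $\gamma^*$ is sharp even for a single deterministic algorithm. The recurrence used below is the familiar one from successive over-relaxation [18].

**Theorem 2.11** *Let $\gamma\ge2$, and let $S$ be the rule $\tau_t=\gamma\ell_t/\|x^t\|^2$ with $\|x^t\|\le R$. This rule satisfies (1.2) with $\kappa=\gamma/R^2$. If $\gamma\ge\gamma^*$, then $M_S(U,0)=\infty$, and two examples in a plane suffice to show it. If $\gamma<\gamma^*$, then*

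$$M_S(U,0)\ge\gamma^{-5/2}\exp\Big(\frac{\pi b\cos2\alpha}{\sqrt{1-b^2}}\Big)-1. \tag{2.17}$$

**Proof.** By rescaling, assume that $R=1$. Work in $\mathbb R^3$ with $u=(U,0,0)$, and present alternately the vectors $z^\pm=(\sin\alpha,\pm\cos\alpha,0)$ with label $+1$. They satisfy $\langle u,z^\pm\rangle=1$ and $\langle z^+,z^-\rangle=-\cos2\alpha$.

An update with loss $\ell>0$ changes the value of $1-\langle w,z\rangle$ for the presented vector to $-(\gamma-1)\ell$. It adds $\gamma\ell\cos2\alpha$ to that value for the other vector. As long as the terms remain positive, we therefore have

$$\ell_1=1,\qquad\ell_2=1+\gamma\cos2\alpha,\qquad\ell_{t+1}=\gamma\cos2\alpha\,\ell_t-(\gamma-1)\ell_{t-1}.$$

Thus $\ell_t=s_t+s_{t-1}$, where $s_t$ obeys the same recurrence with $s_0=0$ and $s_1=1$. The discriminant of the recurrence is $\gamma^2(b^2-1)\sin^22\alpha$.

If $b\ge1$, its roots $\zeta_1,\zeta_2$ are positive and have product $\gamma-1\ge1$. Then $s_t=\sum_{i=0}^{t-1}\zeta_1^i\zeta_2^{t-1-i}\ge1$ for all $t\ge1$, and every round is a mistake.

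If $b<1$, the roots are $\sqrt{\gamma-1}\,e^{\pm i\varphi}$, where $0<\varphi<\pi/2$ and $\tan\varphi=\omega\tan2\alpha$. For $1\le t\le t_0:=\lfloor\pi/\varphi\rfloor-1$,

$$s_t=(\gamma-1)^{(t-1)/2}\,\frac{\sin t\varphi}{\sin\varphi}\ge(\gamma-1)^{(t-1)/2}.$$

Moreover, $\varphi\le\omega\tan2\alpha$ and $\frac12\log(\gamma-1)=\operatorname{artanh}(1-2/\gamma)\ge b\sin2\alpha$. Hence

$$\ell_{t_0}\ge(\gamma-1)^{(\pi/\varphi-3)/2}\ge\gamma^{-3/2}K^{\cos2\alpha}.$$

Stop alternating just before round $t_0$, and let $z$ be the vector that was due. Then $\langle w,z\rangle=1-\ell_{t_0}\le0$. The circle $\{z'\mid\|z'\|=1,\ \langle u,z'\rangle=1\}$ contains $z$, and its center $u/U^2$ has a nonnegative inner product with every iterate. So, whenever $\langle w,z\rangle\le0$, the circle contains a point $z'$ with $\langle w,z'\rangle=0$.

Presenting $z'$ causes a mistake with step $\gamma$, and raises $\langle w,z\rangle$ by at most $\gamma$. We can therefore force at least $(\ell_{t_0}-1)/\gamma$ such mistakes, which proves (2.17). ■

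The exponents in (2.16) and (2.17) differ only by the factor $\cos2\alpha$, which tends to $1$ as $RU\to\infty$.

Lemma 2.9 also applies to convex feasibility. Suppose that closed convex sets $C_t$ all contain the cone $u+\{y\mid\langle\hat u,y\rangle\ge\|y\|\cos\alpha\}$, where now $u$ and the unit vector $\hat u$ are arbitrary. Consider, from any starting point, the relaxed projections

$$w^{t+1}=w^t+\lambda_t\big(P_{C_t}(w^t)-w^t\big),\qquad0\le\lambda_t\le\gamma<\gamma^*.$$

The variational characterization of the projection gives (2.14) with $e=w^t-u$ and $d=w^{t+1}-w^t$. The iterates are therefore bounded. By the first inequality in (2.14), their trajectory has finite length, so they converge.

### 2.2 Special cases

Throughout this subsection, $\|x^t\|\le R$. The variants (PA), (PA-I) and (PA-II) of [7] use the respective steps

$$\ell/r^2,\qquad\min\{C,\ell/r^2\},\qquad\ell/\big(r^2+(2C)^{-1}\big).$$

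For each variant, let $\kappa$ be its step at $m=0$, $r=R$. On a mistake, $\kappa\le\tau\le(1-m)/r^2$, and for $a\ge1$ the expression $\tau(2a-2m-\tau r^2)$ increases with $\tau$ on this interval. As in Theorem 2.8, the admissible numbers are therefore those with $a\ge1$, and $\delta(a)=\kappa(2a-\kappa R^2)$.

By Theorem 2.6, the best separable constant for all three variants is $1/(\kappa(2-\kappa R^2))$. For (PA-I), the infimum of the possible coefficients $B$ is $\max\{1,CR^2\}$. For (PA) and (PA-II) we have $c_S=\infty$, so neither satisfies any bound $M\le A\|u\|^2+BL$, even on instances of constant norm.

Neither half of (1.2), with $\gamma<2$, is necessary for the Block–Novikoff bound $M\le R^2\|u\|^2$. By Theorems 2.8 and 2.10, the rule $\tau=\gamma\ell/r^2$ attains it for $1\le\gamma\le2/(1-\sin\alpha)$. The rule with $\tau=1/(R^2\ell)$ on mistakes and $\tau=0$ otherwise also attains it, because $\delta(1)\ge R^{-2}$, although its steps on mistakes are not bounded away from zero.

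Every growth exponent above $2$ occurs. Let $R=1$, $0<\nu<1$ and $\tau=(2\ell+\ell^\nu)/r^2$. Then $h=2+\ell^\nu$ whenever $\tau>0$, so $a_U$ solves $a=2+(1+aU)^\nu$, and $3a_U\le\delta_U\le6a_U$. Theorem 2.5 gives

$$M_S(U,0)=\Theta\big(U^{2+\nu/(1-\nu)}\big)\qquad(U\to\infty).$$

Finally, we identify the rules that do as well as the Perceptron on arbitrary data. Sufficiency follows the standard argument (cf. [16]); the new assertion is necessity.

**Theorem 2.12** *Assume that $r\le R$ on $S$ and that $(0,R,\eta)\in S$, where $\eta>0$. Then (1.1) holds for all runs and all $u$ if and only if every triple of $S$ satisfies*

$$\tau\le\eta,\qquad m\le0\ \Rightarrow\ \tau=\eta,\qquad\tau>0\ \Rightarrow\ 2m+\tau r^2\le2\eta R^2. \tag{2.18}$$

**Proof.** Inequality (1.1) is equivalent to

$$(2s-1)M\le s^2R^2\|u\|^2+2sL\quad\text{for all }s\ge1. \tag{2.19}$$

One direction follows from $2sR\|u\|\sqrt M\le s^2R^2\|u\|^2+M$. For the other, (1.1) is trivial if $u=0$ or $M\le R^2\|u\|^2$, and otherwise we take $s=\sqrt M/(R\|u\|)$.

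Under (2.18), the number $a=s\eta R^2$ is admissible with $\delta(a)=\eta^2R^2(2s-1)$. This gives (2.19).

Conversely, assume (2.19) and fix $s\ge1$. Write the number supplied by Theorem 2.6(iii) as $a=s'\eta R^2$. The triple $(0,R,\eta)$ gives $0<\delta(a)\le\eta^2R^2(2s'-1)$. Hence

$$\frac{s'^2}{2s'-1}\le\frac{s^2}{2s-1}\qquad\text{and}\qquad\frac{c_S}\eta\cdot\frac{s'}{2s'-1}\le\frac s{2s-1}.$$

Since $c_S\ge\eta$, the second inequality gives $s'\ge s$. The first then gives $s'=s$. It follows that $c_S=\eta$ and $\delta(s\eta R^2)=\eta^2R^2(2s-1)$.

Admissibility for $s=1$ is the third condition in (2.18). For $m\le0$ we have $\tau(2s\eta R^2-h)\ge\eta^2R^2(2s-1)$, and letting $s\to\infty$ yields $\tau\ge\eta$. ■

## 3 Regression

Here $y_t\in\mathbb R$, and for a fixed $\varepsilon>0$ the losses are

$$\ell_t:=\max\{0,|\langle w^t,x^t\rangle-y_t|-\varepsilon\},\qquad\widehat\ell_t:=\max\{0,|\langle u,x^t\rangle-y_t|-\varepsilon\}.$$

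The framework of [5, Algorithm 3.1] starts from $w^1=0$ and adds $\tau_t\operatorname{sign}(y_t-\langle w^t,x^t\rangle)x^t$ on round $t$. Its nonnegative steps satisfy $\tau_t\|x^t\|^2\le\gamma\ell_t$, and $\tau_t\ge\kappa$ on $E_\varepsilon:=\{t\le T\mid\ell_t\ge\varepsilon\}$. In contrast with classification, the bounds on $\operatorname{card}(E_\varepsilon)$ in [5, Theorems 3.3 and 3.4] have the best possible constants.

**Theorem 3.1** *Let $\gamma>0$ and $0<\kappa\le c<\infty$. Suppose that $\operatorname{card}(E_\varepsilon)\le A\|u\|^2+B\sum_t\widehat\ell_t$ for all $u$ and all runs of this framework with $\tau_t\le c$. Then*

$$\gamma<2,\qquad A\ge\frac1{\varepsilon\kappa(2-\gamma)},\qquad B\ge\frac{2c}{\varepsilon\kappa(2-\gamma)}.$$

*The first two conclusions hold even if the bound is assumed only when $\sum_t\widehat\ell_t=0$.*

**Proof.** Let $\Sigma$ consist of the moves with $m\in\mathbb R$, $v\le m+\varepsilon$, $\tau\in\{\kappa,c\}$ and $r=\sqrt{\gamma\varepsilon/\tau}$. When such a move is played by a vector $z$, present the example $(z,m+2\varepsilon)$. This is a legitimate round with $\ell_t=\varepsilon$ and $\widehat\ell_t=m+\varepsilon-v$.

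Apply Lemma 2.4 with $g=1-B(m+\varepsilon-v)$, $k=0$, $U=L=1$, $G=A$ and $v_0=\varepsilon$. We obtain $\lambda a^2\le A$ and

$$1\le B(m+\varepsilon-v)+\lambda\tau(2av-2m-\gamma\varepsilon)\quad\text{on }\Sigma.$$

Taking $v=m+\varepsilon$ and $m\to\pm\infty$ forces $a=1$. With $\tau=\kappa$ we then get $\lambda\kappa\varepsilon(2-\gamma)\ge1$. Letting $v\to-\infty$ with $\tau=c$ gives $B\ge2\lambda c$. For the last assertion, use only the moves with $v=m+\varepsilon$. ■

## 4 Multiclass problems

Each instance now has a nonempty proper set $Y_t$ of relevant labels, and $\phi$ is a feature map into $\mathbb R^n$. The score of a label $y$ under $w$ is $\langle w,\phi(x^t,y)\rangle$. The margin is the least relevant score minus the greatest irrelevant score. Let $\ell_t$ and $\widehat\ell_t$ be the hinge losses of the margins of $w^t$ and $u$, and let $L:=\sum_t\widehat\ell_t$.

Let $i_t\in Y_t$ and $j_t\notin Y_t$ attain these two extreme scores under $w^t$. The framework of [5, Algorithm 4.1] starts from $w^1=0$ and adds $\tau_tz^t$ on round $t$, where $z^t:=\phi(x^t,i_t)-\phi(x^t,j_t)$. Its nonnegative steps satisfy $\tau_t\|z^t\|^2\le\gamma\ell_t$ and vanish when $\ell_t=0$. For a fixed $\gamma_2\in(0,1]$, they are at least $\kappa$ on $E_{\gamma_2}:=\{t\le T\mid\ell_t\ge\gamma_2\}$.

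**Theorem 4.1** *Let $0<\gamma\le2$, $\theta:=(2-\gamma)\gamma_2$ and $\tau_t\le c$, where $\kappa\le c\le\infty$. Then*

$$\operatorname{card}(E_{\gamma_2})\le\inf_{a>1}\frac{a^2\|u\|^2+2acL}{\kappa(2a-2+\theta)}, \tag{4.1}$$

*and this bound is asymptotically attained in the sense of (2.8). If instead $2\le\gamma<\gamma^*$, $L=0$, $\|u\|=U$ and $\|z^t\|\le R$, then (2.16) holds with $\operatorname{card}(E_{\gamma_2})$ in place of $M$.*

**Proof.** We have $\ell_t=\max\{0,1-\langle w^t,z^t\rangle\}$ and $\langle u,z^t\rangle\ge1-\widehat\ell_t$. By (2.12), for $a>1$ the quantity $\tau_t(2a-h_t)$ is nonnegative on all rounds and is at least $\kappa(2a-2+\theta)$ on $E_{\gamma_2}$. So (2.2) gives (4.1). The last assertion follows by applying the proof of (2.16) to the vectors $z^t$.

With two labels and $\phi(x,1)=-\phi(x,2)=x/2$, the framework reduces to binary classification. The proof of Theorem 2.6 is unchanged if $m\le0$ is replaced by $m\le1-\gamma_2$ in the definitions of $M$, $\chi$ and $\delta$. As before, no $a<1$ is admissible. For $a\ge1$, the triple $(1-\gamma_2,\sqrt{\gamma\gamma_2/\kappa},\kappa)$ shows that $\delta(a)=\kappa(2a-2+\theta)$. This proves sharpness. ■

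For $L=0$ and $\theta\le1$, the bound (4.1) equals $(2-\theta)\|u\|^2/\kappa$. The bound of [5, Theorem 4.3] is $\|u\|^2/(\theta\kappa)$.

## 5 Cost-sensitive multiclass classification

Each instance has a single label $y_t$. The prediction $\widehat y_t$ maximizes the score under $w^t$ and costs $\rho(y_t,\widehat y_t)\ge0$, where $\rho(y,y)=0$. Put

$$z^t:=\phi(x^t,y_t)-\phi(x^t,\widehat y_t),\qquad\sigma_t:=\rho(y_t,\widehat y_t)^{1/2},\qquad\ell_t:=\sigma_t-\langle w^t,z^t\rangle,$$

$$\widehat\ell_t:=\max_y\big\{\langle u,\phi(x^t,y)-\phi(x^t,y_t)\rangle+\rho(y_t,y)^{1/2}\big\},\qquad L:=\sum_t\widehat\ell_t.$$

With these $z^t$ and $\ell_t$, the update and step conditions of [5, Algorithm 5.1] are those of Section 4.

**Theorem 5.1** *Let $0<\gamma\le2$ and $\tau_t\le c\le\infty$. Then*

$$\sum_{t:\ \sigma_t\ge\gamma_2}\sigma_t\le\inf_{a>\gamma/2}\frac{a^2\|u\|^2+2acL}{\kappa(2a-\gamma)}. \tag{5.1}$$

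**Proof.** By the choice of $\widehat y_t$, we have $m_t:=\langle w^t,z^t\rangle\le0$. Also, $\langle u,z^t\rangle\ge\sigma_t-\widehat\ell_t$. Hence

$$2a\langle u,z^t\rangle-h_t\ge2a(\sigma_t-\widehat\ell_t)-2m_t-\gamma(\sigma_t-m_t)\ge(2a-\gamma)\sigma_t-2a\widehat\ell_t.$$

If $\sigma_t\ge\gamma_2$, then $\ell_t\ge\gamma_2$, and so $\tau_t\ge\kappa$. Multiplying the displayed inequality by $\tau_t$, summing, and using the second inequality in (2.2) proves (5.1). ■

For $\gamma<2$, the choice $a=1$ recovers [5, Theorem 5.4]. When $L=0$, the choice $a=\gamma$ replaces the factor $1/(2-\gamma)$ by $\gamma$, which is strictly smaller unless $\gamma=1$.
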